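# Sharp Non-Asymptotic Sample Complexity of Best-Arm Identification, Uniformly over Bounded Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The characteristic time $T^\star$ gives the optimal sample complexity of fixed-confidence best-arm identification as $\delta\to0$ on a fixed instance. Known bounds with this exact coefficient have remainders that are unspecified or far larger than $T^\star$, so they do not determine when the asymptotic theory starts to apply. We determine this for arbitrary rewards in $[0,1]$. With $L=\log(1/\delta)$, we give a top-two algorithm that tunes $\beta$ online and has expected stopping time at most $T^\star(L+C\sqrt{LH}+CH)$. Here $C$ is universal and $H=\log K+\log\log(eT^\star)+\log^2(1+L)$. Conversely, for every $K\ge3$ and small $\delta$, there is an instance on which every $\delta$-correct algorithm needs $T^\star(L+c\sqrt{L\log K}+c\log K)$ samples. The remainder is therefore optimal whenever $\log K$ dominates $H$. We also show that $T^\star L$ is uniformly attainable up to a factor $1+o(1)$ if and only if $L\gg\log K+\log\log T^\star$.

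## 1 Introduction

In fixed-confidence best-arm identification, a learner samples $K$ unknown distributions $F=(F_1,\dots,F_K)$ until it can name the one with the largest mean, with error probability at most $\delta$. Its cost is the expectation of its stopping time $\tau_\delta$.

The benchmark is the characteristic time $T^\star(F)$. Every $\delta$-correct strategy satisfies $\mathbb E_F[\tau_\delta]\ge T^\star(F)\log(1/(2.4\delta))$, and this is attained as $\delta\to0$ with $F$ fixed [2, 11]. Top-two algorithms give a fraction $\beta$ of the pulls to a leader and the rest to its closest challengers. For fixed $\beta$ they attain the larger coefficient $T^\star_\beta(F)$ [14, 20].

Nguyen and Dam [17] recently proved a finite-confidence version for Bernoulli arms. With $L=\log(1/\delta)$, their guarded $\beta$-EB-TCI rule uses at most $T^\star_\beta L+O(\sqrt{L\log L})$ samples in expectation. The hidden constant depends on the instance in an unspecified way, and they leave other reward distributions and adaptive $\beta$ open. To our knowledge, no bound for Bernoulli or general bounded rewards has both the coefficient $T^\star$ and a remainder nearly linear in $T^\star$. This raises a basic question. *How small must $\delta$ be before $T^\star(F)\log(1/\delta)$ is the true sample complexity, and how large is the correction?*

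We show that, for every instance on $[0,1]$ with a unique best arm and every $\delta\in(0,1/2]$, one algorithm achieves

$$
\mathbb E_F[\tau_\delta]\le T^\star(F)\big(L+C\sqrt{LH}+CH\big),\qquad H:=\log K+\log\log(eT^\star(F))+\log^2(1+L).\tag{1.1}
$$

Throughout, $c$ and $C$ denote positive universal constants whose values may change.

**Contributions.**

1. **An exact coefficient with a universal remainder.** We prove (1.1) for a top-two algorithm that learns $\beta$ (Theorem 5.3). Suboptimal means may coincide, variances may vanish, and means may lie at $0$ or $1$.
2. **A matching lower bound.** A remainder of order $T^\star(\sqrt{L\log K}+\log K)$ is unavoidable, even for an algorithm designed for the instance (Theorem 6.1). Tracking an optimal allocation can pay the larger remainder $T^\star\sqrt L\,\log K$ (Proposition 6.2).
3. **The onset of the asymptotic regime.** The bound $T^\star L$ is uniformly attainable to first order exactly when $L\gg\log K+\log\log T^\star$ (Corollary 6.3).

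Section 3 gives the setting and algorithm. Sections 4–6 state the evidence bounds, the upper bound, and the lower bounds. All proofs are in the appendices.

## 2 Related Work

**Exact leading coefficients.** Track-and-Stop [11] and its nonparametric extension [2] are asymptotically optimal. Finite-confidence bounds with coefficient $T^\star$ exist for Gaussian arms [5] and for sub-Gaussian exponential families with bounded parameters [8, 19]. Their remainders are superlinear in the difficulty of the instance. For example, the bound of [19] contains an additive $K^4$ and an implicit term of order at least $(T^\star)^4$.

**Bounds up to constant factors.** Moderate confidence carries costs that $T^\star L$ does not capture [7, 21]. The Gaussian instance-wise complexity was recently determined up to constants through the gap-entropy conjecture [3]; see also [22]. Those results do not give the exact coefficient. They are also expressed through gaps, which can greatly overstate $T^\star$ for bounded rewards.

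**Top-two methods.** Our challenger uses the transportation cost of Jourdan et al. [14]. Adaptive choices of $\beta$ are analyzed asymptotically in [4, 20, 23]. The closest non-asymptotic analyses are [13] and [17], both with fixed $\beta$.

**Tools.** Lemma 4.1 is a two-sample form of the Honda–Takemura duality [12], and Lemma 4.3 uses its betting interpretation [18]. The algorithm borrows from empirical KL-UCB [6], guess-and-verify schemes [15], successive elimination [9], and one-dimensional convex bandits [1]. The iterated-logarithm part of Corollary 6.3 adapts Farrell's lower bound [10]. The main new ingredients are Lemma 4.2, Proposition 4.4, and the construction behind Theorem 6.1.

## 3 Problem Setting and Algorithm

### 3.1 Problem Formulation

Write $\mu(Q)$ for the mean of a law $Q$ on $[0,1]$. An instance is a tuple $F$ of $K\ge2$ such laws with a unique best arm $i^\star$. A strategy is $\delta$-correct if, on every instance, it stops almost surely and its recommendation $\hat i$ equals $i^\star$ with probability at least $1-\delta$.

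### 3.2 Evidence Statistics

For laws $F,F'$ and weights $a,b\ge0$, the transportation cost is

$$
I(F,F';a,b):=\inf\{a\,\mathrm{KL}(F,Q)+b\,\mathrm{KL}(F',Q'):\mu(Q)\le\mu(Q')\}.
$$

It is nondecreasing, concave, and positively homogeneous in $(a,b)$. The choice $Q=Q'=(aF+bF')/(a+b)$ gives

$$
I\le a\log(1+b/a)+b\log(1+a/b)\le\min\big\{b\,(1+\log(1+a/b)),\ (a+b)\log2\big\}.\tag{3.1}
$$

In particular, $I$ is continuous on $[0,\infty)^2$. Given samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$, let $W(n,m)$ be the cost between their empirical laws with weights $(n,m)$.

For parameters $P,t\ge18$, put $\rho:=1-1/(2P)$ and

$$
\mathcal B:=\{0\}\cup\{2Pt\rho^i:i=0,1,\dots,\ 2Pt\rho^i\ge\rho/t\},\qquad
\ell:=\big\lceil C_0(\log K+\log^2P+\log\log t)\big\rceil.
$$

The universal constant $C_0$ is fixed in Appendix B. Note that $|\mathcal B|\le3+2P\log(2Pt^2)$. For $x\in[0,1]$, the one-arm statistics are

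$$
E_n^-(x):=\max_{\lambda\in\mathcal B,\ \lambda x\le1}\sum_{u\le n}\log(1+\lambda(X_u-x)),\qquad
E_m^+(x):=\max_{\lambda\in\mathcal B,\ \lambda(1-x)\le1}\sum_{u\le m}\log(1-\lambda(Y_u-x)).
$$

### 3.3 Characteristic Times

Let $I_j(a,b):=I(F_{i^\star},F_j;a,b)$ and

$$
\Gamma(a,S):=\max_{b_j\ge0,\ \sum_{j\ne i^\star}b_j=S}\ \min_{j\ne i^\star}I_j(a,b_j),\qquad
T^\star_\beta:=\frac1{\Gamma(\beta,1-\beta)},\qquad T^\star:=\inf_{0<\beta<1} T^\star_\beta.
$$

The function $\Gamma$ is nondecreasing, concave, and positively homogeneous. Hence $n/T^\star\le\Gamma(n,n)\le2n/T^\star$. Pinsker's inequality and (3.1) give $1<T^\star<\infty$. On Bernoulli instances, these are the usual Bernoulli characteristic times [17, Appendix B].

### 3.4 The Algorithm

The algorithm has three subroutines. Each call uses fresh samples, and ties are broken by index.

**$\mathrm{Block}(B,n,S)$.** Pull the leader $B$ exactly $\lceil n\rceil$ times, and set $R_j=0$ for $j\ne B$. Then repeat the following step $\lfloor S\rfloor$ times. Pull the challenger $j$ with the smallest $R_j$, and set $R_j\leftarrow\max\{R_j,W_j(\lceil n\rceil,m)\}$, where $m$ is the count of $j$ and $W_j$ compares $B$ with $j$. Return $R=\min_jR_j$.

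**$\mathrm{Leader}(n)$.** Set $U_i=\infty$ for every arm. For $2n+1$ rounds, pull the arm with the largest $U_i$. After its $m$th pull, use its samples to set $U_i\leftarrow\min\{U_i,\inf\{x\in[0,1]:E_m^+(x)\ge\ell\}\}$. Return the most-pulled arm.

In attempt $s$ of Algorithm 1, for $z\in[0,1]$, we write

$$
\mathrm{Run}(z,D):=\mathrm{Block}\big(B,\ \beta_z2^sD,\ (1-\beta_z)2^sD\big),\qquad\beta_z:=1/P+(1-2/P)z.
$$

**$\mathrm{Search}(k^\star)$.** Start with center $z_0=0$ and spacing $h=1$. Phase $k=0,\dots,k^\star$ has three steps.

- Activate the points of $\{z_0-8h,z_0-7h,\dots,z_0+8h\}\cap[0,1]$.
- At each level $i=0,\dots,k$, give every active $z$ the score $y(z)=\mathrm{Run}(z,4^i\ell)/(4^i\ell)$. Deactivate the points whose score is more than $2^{1-i}$ below the best.
- If the survivors span less than $4h$, move $z_0$ to a survivor and halve $h$.

Return a survivor $z$ of the last phase and its last score $y$.

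**Algorithm 1.** For attempts $s=0,1,2,\dots$:

1. Set $L_s=L+\log((s+1)(s+2))$, $P=C_1(L_s+\log K)$, $t=2^sP$, and $n_0=32\cdot2^s\ell$.
2. Set $B=\mathrm{Leader}(n_0)$. If $\mathrm{Block}(B,n_0,n_0)<12\ell$, go to the next attempt.
3. Set $V=0$. Every later block of this attempt adds $\min\{R,P\}-\ell$ to $V$. **As soon as $V\ge L_s$, stop and recommend $B$.**
4. Let $k^\star$ be the largest integer with $64\cdot4^{k^\star}\ell\le L_s$. If $k^\star\ge8$, set $(z,y)=\mathrm{Search}(k^\star)$ and call $\mathrm{Run}(z,D^\star)$, where
$$D^\star=\frac{L_s-V+6\sqrt{L_s\ell}}{\max\{y-2^{-k^\star},\,1/16\}}.$$
5. Call $\mathrm{Block}(B,n_1,n_1)$ with $n_1=32\cdot2^s(L_s+\ell)$.

Write $P_s,\ell_s$ for the parameters of attempt $s$. Since $\log\log t\le\log(s+1)+\log\log P$, we have $\ell\le1+C_0(P/C_1+2\log^2P)$. Also $P\ge C_1$. We can therefore fix a universal $C_1$ such that

$$
65(L_s+\ell_s)\le P_s,\qquad \ell_s\le C\big(\log K+\log(s+2)+\log^2(1+L)\big).\tag{3.2}
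$$

## 4 Population Benchmark and Uniform Evidence Control

We compare the output of one block with $\Gamma$. The first lemma describes the closest alternative.

**Lemma 4.1 (Duality).** *Let $a,b>0$ and $\mu(F)>\mu(F')$. There are a strictly increasing affine map $\psi:[0,1]\to[-a,b]$ and laws $G,G'$ with a common mean $x$ such that $\psi(x)=0$ and*

$$
dF=(1+\psi/a)\,dG,\qquad dF'=(1-\psi/b)\,dG',\qquad I(F,F';a,b)=a\,\mathrm{KL}(F,G)+b\,\mathrm{KL}(F',G').
$$

The next lemma converts a fluctuation in one arm's evidence into a change in that arm's sample size.

**Lemma 4.2 (Trading evidence for samples).** *Let $F,G$ be laws with $dF=(1+\varphi/b)\,dG$, where $b>0$ and $1+\log(1+\varphi/b)\le\Lambda$ for some $\Lambda\ge1$. Let $\kappa=b\,\mathrm{KL}(F,G)$ and $d>0$, and let $X_u$ be i.i.d. with law $F$.*

*(i) For every integer $m>b$,*
$$\mathbb P\Big(\sum_{u\le m}\log(1+\varphi(X_u)/m)<\kappa-d\Big)\le e^{-(m-b)d/(b\Lambda)}.$$

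*(ii) For every $y\in(0,b]$,*
$$\mathbb P\Big(\exists m\le b-y:\sum_{u\le m}\log(1+\varphi(X_u)/b)>\kappa+d\Big)\le e^{-yd/(2b\Lambda)}.$$

**Lemma 4.3 (Finitely many bets suffice).** *If $n+m\le t$, then $\min\{W(n,m),2P\}\le E_n^-(x)+E_m^+(x)+4$ for every $x\in[0,1]$. Consequently, for independent i.i.d. samples with $\mathbb EX_1\le\mathbb EY_1$ and for $0<r\le2P$,*

$$
\mathbb P(\exists m\le t-n:W(n,m)\ge r)\le|\mathcal B|^2e^{4-r}.
$$

Appendix A proves these lemmas. Together they give our main estimate.

**Proposition 4.4 (Evidence of one block).** *Suppose $n+S+1\le t$ and $1/P\le n/S\le P$. Let $R=\mathrm{Block}(B,n,S)$, $M=\Gamma(n,S)$, and $\ell\le D\le P$.*

*(a) If $B\ne i^\star$, then $\mathbb E\,e^{\min\{R,P\}-\ell}\le1$.*

*(b) If $B=i^\star$, then $\mathbb P(R<\min\{M,D\}-\sqrt{D\ell})\le P^{-2}$.*

*(c) If $B=i^\star$ and $M\le D$, then $\mathbb P(R>M+\sqrt{D\ell})\le P^{-2}$.*

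A challenger's log-likelihood ratio can have jumps of size $\log K$, and a union bound over challengers would then give deviations of order $\sqrt D\log K$. The top-two rule does better because each unlucky challenger receives the extra pulls it needs. These pulls are independent across challengers, so their total concentrates (Appendix B).

## 5 Sharp Guarantees at Every Confidence Level

It remains to find the leader and to tune $\beta$.

**Lemma 5.1 (Finding the leader).** *If $2n+1\le t$ and $16\ell\le\min\{P,\Gamma(n,n)\}$, then $\mathrm{Leader}(n)=i^\star$ with probability at least $1-2P^{-2}$.*

**Lemma 5.2 (Tuning $\beta$).** *Let $f:[0,1]\to[0,1]$ be continuous and concave with maximum $f^\star$. Suppose every level-$i$ score in $\mathrm{Search}$ satisfies $|y(z)-f(z)|\le2^{-i}$. Then every point queried at level $i$ has $f(z)\ge f^\star-12\cdot2^{-i}$, and every survivor of phase $k$ has $f(z)\ge f^\star-8\cdot2^{-k}$.*

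**Theorem 5.3 (Uniform expected stopping time).** *There is a universal constant $C$ with the following property. For every $K\ge2$ and $\delta\in(0,1/2]$, Algorithm 1 is $\delta$-correct and satisfies, on every instance,*

$$
\mathbb E_F[\tau_\delta]\le T^\star(F)\big(L+C\sqrt{LH}+CH\big),
$$

*with $H$ as in (1.1).*

In particular, $\mathbb E_F[\tau_\delta]\le(1+\varepsilon)T^\star L+CT^\star H/\varepsilon$ for all $\varepsilon\in(0,1]$ simultaneously. At constant confidence, the bound is $O(T^\star(\log K+\log\log(eT^\star)))$. Tuning is cheap because the evidence collected during the search also counts toward stopping (Appendix C).

## 6 Reaching the Asymptotic Regime

We now show that the remainder is necessary.

**Theorem 6.1 (Lower bound on the remainder).** *There are universal $c,\delta_0>0$ with the following property. For every $K\ge3$ and $\delta\le\delta_0$, there is an instance with $T^\star(F)\le2KL$ on which every $\delta$-correct strategy satisfies*

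$$
\mathbb E_F[\tau_\delta]\ge T^\star(F)\big(L+c\sqrt{L\log K}+c\log K\big).
$$

In the main construction, each challenger has two nearly closest alternatives. Rejecting both without waste forces its count to be a fixed multiple of the leader's count. However, different challengers reach the required evidence after independent random numbers of pulls, so some pulls must be wasted.

**Proposition 6.2 (Limitation of allocation tracking).** *Let $K$ and $L/\log^2K$ exceed a universal constant. The instance in Theorem 6.1 can be chosen with identical suboptimal arms, and so that every $\delta$-correct strategy whose final suboptimal-arm counts differ by at most one satisfies*
$$\mathbb E_F[\tau_\delta]\ge T^\star(F)\big(L+c\sqrt L\,\log K\big).$$

This covers a strategy that knows $F$ and tracks a symmetric optimal allocation. If also $\log K\ge\log^2L$, its remainder exceeds that of Algorithm 1 by a factor of order at least $\sqrt{\log K}$.

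To summarize, define the minimax remainder

$$
\mathcal R(K,\bar T,\delta):=\inf_{\delta\text{-correct strategies}}\ \sup_{F:\,T^\star(F)\le\bar T}\Big(\frac{\mathbb E_F[\tau_\delta]}{T^\star(F)}-L\Big).
$$

**Corollary 6.3 (Optimal remainder and onset of the asymptotic regime).** *Let $K\ge3$, $\delta\le\delta_0$, and $\bar T\ge2KL$.*

*(i) If $\log\log\bar T+\log^2L=O(\log K)$, then $\mathcal R=\Theta(\sqrt{L\log K}+\log K)$.*

*(ii) Along any sequence of triples $(K,\bar T,\delta)$ with $\delta\to0$,*
$$\mathcal R/L\to0\quad\Longleftrightarrow\quad(\log K+\log\log\bar T)/L\to0.$$

Appendix D proves these three results.

## 7 Conclusion

For bounded rewards, $T^\star\log(1/\delta)$ is uniformly accurate exactly when $\log(1/\delta)$ dominates $\log K+\log\log T^\star$, and a top-two rule with adaptive $\beta$ attains it throughout that range.

Three gaps remain. For fixed $K$ and polynomial $\bar T$, our bounds place $\mathcal R$ only between orders $\sqrt L$ and $\sqrt L\log L$. The square-root lower bound uses non-Bernoulli instances that depend on $\delta$, so a smaller remainder may be possible for Bernoulli arms or a fixed instance. Finally, Algorithm 1 uses restarts and large constants, and we do not prove a comparable bound for $\beta$-EB-TCI itself.

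## A Transportation Calculus and Concentration

The variational formula for KL and the inequality $\log u\le u-1$ give, for all laws $F,Q$ and every affine $\psi\ge-a$ on $[0,1]$,

$$
a\,\mathrm{KL}(F,Q)\ge a\int\log(1+\psi/a)\,dF-\psi(\mu(Q)).\tag{A.1}
$$

### A.1 Proof of Lemma 4.1

Maximize the concave, upper semicontinuous function

$$
\Phi(\psi)=a\int\log(1+\psi/a)\,dF+b\int\log(1-\psi/b)\,dF'
$$

over affine $\psi$ with $\psi(0),\psi(1)\in[-a,b]$. For nonincreasing $\psi$, we have $\Phi(\psi)\le\psi(\mu(F))-\psi(\mu(F'))\le0$. For $\psi(y)=\theta y$ with small $\theta>0$, we have $\Phi(\psi)>0$. A maximizer $\psi$ is therefore strictly increasing.

Put $dA=dF/(1+\psi/a)$ and $dA'=dF'/(1-\psi/b)$. One-sided derivatives of $\Phi$ can be taken under the integral by monotone convergence. The derivative in direction $-\psi$ is $a(A([0,1])-1)+b(A'([0,1])-1)\le0$, so both measures are finite. Varying $\psi(1)$ and $\psi(0)$ gives

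$$
w_1:=\int y\,d(A-A')\ge0,\qquad w_0:=\int(1-y)\,d(A'-A)\ge0.
$$

Moreover, $w_1=0$ unless $\psi(1)=b$, and $w_0=0$ unless $\psi(0)=-a$.

Let $G$ be $A$ plus an atom of mass $w_0$ at $0$, and let $G'$ be $A'$ plus an atom of mass $w_1$ at $1$. Mass is added only where the respective density vanishes, so both density identities hold.

The measures $G,G'$ have the same total mass $w$ and the same first moment. They therefore give $\psi$ the same integral $v$. Integrating the density identities yields $w+v/a=1=w-v/b$, so $w=1$ and $v=0$. Thus $G,G'$ are laws with a common mean $x$, and $\psi(x)=0$.

The pair $(G,G')$ has cost $\Phi(\psi)$. By (A.1) applied with $\psi$ and $-\psi$, no feasible pair costs less. ∎

### A.2 Proof of Lemma 4.2

Let $Z=\log(1+\varphi(X_1)/b)\le\Lambda-1$, so that $\mathbb EZ=\kappa/b$.

*(i)* Set $\gamma=m/b-1$ and $\eta=\gamma/\Lambda$. For $v\le\Lambda-1$, consider

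$$
g(v)=\eta\log\frac{\gamma+e^v}{1+\gamma}+\log\Big(1-\frac{\eta v}{1+\gamma}\Big),\qquad
g'(v)=\frac{\eta}{1+\gamma e^{-v}}-\frac{\eta}{1+\gamma-\eta v}.
$$

The derivative has the sign of $1-e^{-v}-v/\Lambda$. This is nonpositive for $v\le0$. It is nonnegative on $[0,\Lambda-1]$ because $1-e^{-v}\ge v/(1+v)$. Hence $g\ge g(0)=0$.

Since $1+\varphi(X_1)/m=(\gamma+e^Z)/(1+\gamma)$, it follows that

$$
\mathbb E(1+\varphi(X_1)/m)^{-\eta}\le1-\eta\kappa/m\le e^{-\eta\kappa/m}.
$$

Markov's inequality bounds the probability by $e^{-\eta d}$.

*(ii)* For $v\le\Lambda-1$,
$$v^2\le(2+v_+)(e^{-v}-1+v)\le2\Lambda(e^{-v}-1+v).$$
As $\mathbb Ee^{-Z}\le1$, this gives $\mathbb EZ^2\le2\Lambda\kappa/b$.

Set $\gamma=y/b$ and $\eta=\gamma/(2\Lambda)$. Using $e^v\le1+v+v^2$ for $v\le1$, we get $\mathbb Ee^{\eta Z}\le e^{\eta(1+\gamma)\kappa/b}$. By Ville's inequality, with probability at least $1-e^{-\eta d}$ the $m$th partial sum is at most $(1+\gamma)m\kappa/b+d$ for every $m$. For $m\le(1-\gamma)b$, this is at most $\kappa+d$. ∎

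### A.3 Proof of Lemma 4.3

Assume $r:=\min\{W(n,m),2P\}>0$. Apply Lemma 4.1 to the empirical laws, and let $\theta\le t$ be the slope of $\psi$. Set

$$
\lambda=\frac{\rho\theta}{n+\rho\psi(x)},\qquad\lambda'=\frac{\rho\theta}{m-\rho\psi(x)}.
$$

Both lie in $[0,2Pt]$, and

$$
1+\frac{\rho\psi(y)}n=\Big(1+\frac{\rho\psi(x)}n\Big)(1+\lambda(y-x)),\qquad
1-\frac{\rho\psi(y)}m=\Big(1-\frac{\rho\psi(x)}m\Big)(1-\lambda'(y-x)).
$$

Positivity at $y=0$ and $y=1$ gives $\lambda x\le1$ and $\lambda'(1-x)\le1$.

Let $g_-(\lambda)$ and $g_+(\lambda')$ denote the sums in the definitions of $E_n^-$ and $E_m^+$. Since $n\log(1+v/n)+m\log(1-v/m)\le0$, we obtain

$$
g_-(\lambda)+g_+(\lambda')\ge\Phi(\rho\psi)\ge\rho W(n,m).
$$

We claim that $E_n^-(x)\ge\rho g_-(\lambda)-1$. If $g_-(\lambda)\le1$, use the bet $0$. Otherwise $\lambda\ge1/t$, so $\mathcal B$ meets $[\rho\lambda,\lambda]$. The claim then follows from concavity of $g_-$ and $g_-(0)=0$.

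The same argument applies to $E_m^+$. Hence $E_n^-(x)+E_m^+(x)\ge\rho^2r-2\ge r-4$.

For the probability bound, take $x\in[\mathbb EX_1,\mathbb EY_1]$. Each admissible pair of bets defines a nonnegative supermartingale. Apply Ville's inequality and a union bound. ∎

## B Evidence Bounds for One Block

We prove Proposition 4.4. Put

$$
\gamma=\tfrac18\sqrt{\ell/D},\qquad d=\gamma D=\tfrac18\sqrt{D\ell},\qquad\Lambda_0=1+\log(1+P).
$$

Then $\gamma\le1/8$, $d\ge\ell/8$, and $\gamma d=\ell/64$. We choose $C_0$ large enough that (B.3) below holds and

$$
KP^3|\mathcal B|^2e^4\le e^{\ell/8},\qquad 4P\,e^{-\ell/(128\Lambda_0)}\le P^{-3}.\tag{B.1}
$$

In particular, $1+\Lambda_0\le d$.

Let $X_u$ and $Y_{j,u}$ be the reward sequences of the leader and of challenger $j$. Write $N=\lceil n\rceil$, and let $h_j(r)$ be the first $m$ with $W_j(N,m)\ge r$. While some $R_j$ is below $r$, the block pulls only challengers with $R_j<r$. Hence, for $r>0$,

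$$
R\ge r\iff\sum_{j\ne B}h_j(r)\le S.\tag{B.2}
$$

### B.1 Proof of Part (a)

We have $R\le R_{i^\star}$. Integrating the tail bound of Lemma 4.3 gives $\mathbb Ee^{\min\{R,P\}}\le1+P|\mathcal B|^2e^4\le e^\ell$. ∎

### B.2 Equalizing Allocations

Now let $B=i^\star$. Fix $\sigma\in(0,2]$ with $\sigma M\le5P/4$, and put $a=\sigma n$. There are $b_j>0$ with

$$
\sum_jb_j=\sigma S,\qquad I_j(a,b_j)=\sigma M\quad\text{for every }j\ne i^\star.
$$

Indeed, each set $\{b:I_j(a,b)=\sigma M\}$ is a nonempty closed interval. The left endpoints sum to at most $\sigma S$, because $\Gamma(a,\sigma S)=\sigma M$ is attained. The right endpoints, possibly infinite, sum to at least $\sigma S$, since otherwise a larger value would be attainable.

Lemma 4.1 now supplies $\psi_j,G_j,G_j',x_j$. Define

$$
\kappa_j=a\,\mathrm{KL}(F_{i^\star},G_j),\qquad\kappa_j'=b_j\mathrm{KL}(F_j,G_j'),\qquad c_j=b_j(1+\log(1+a/b_j)).
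$$

Then $\kappa_j+\kappa_j'=\sigma M\le c_j$ by (3.1). Lemma 4.2 applies to the leader with $b=a$ and $\Lambda=\Lambda_0$. It applies to challenger $j$ with $b=b_j$ and $b\Lambda=c_j$.

Jensen's inequality and monotonicity of $b\mapsto b\log(1+a/b)$ give

$$
\sum_jc_j\le2S(1+\log(1+KP)),\qquad\max_jc_j\le2S\Lambda_0.
$$

Let $Z_j$ be independent standard exponential variables. Chernoff's bound with parameter $1/(2\max_jc_j)$ gives
$$\mathbb P\Big(\sum_jc_jZ_j>2\sum_jc_j+2u\max_jc_j\Big)\le e^{-u}.$$
Taking $u=3\log P$ shows that, with probability at least $1-P^{-3}$,

$$
\frac2d\sum_jc_j(1+Z_j)\le\frac{CS(\log K+\log^2P)}d\le\gamma S.\tag{B.3}
$$

Finally, group the challengers into *classes* according to $\lfloor\kappa_j\rfloor$. There are at most $2P$ classes.

### B.3 Proof of Part (b)

We may assume $\min\{M,D\}>8d$. Choose $\sigma\le1-\gamma$ so that $\sigma M=(1-\gamma)\min\{M,D\}$. Then $\sigma M\ge7d$.

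*The leader.* Consider the decreasing lines $g_j=\kappa_j-\psi_j$. By (A.1), $g_j(x_i)\le\kappa_i=g_i(x_i)$ for all $i,j$. Within the class of $j$, let $j'$ and $j''$ be the members whose $\psi$ has the largest and the smallest slope. Then

$$
g_j\le\max\{g_{j'},g_{j''}\}+1.\tag{B.4}
$$

To see this, compare slopes to get $g_j\le g_{j'}$ for $x\le x_{j'}$ and $g_j\le g_{j''}$ for $x\ge x_{j''}$. For $x_{j'}<x<x_{j''}$, we have $g_j(x)\le\kappa_{j'}\le\kappa_{j''}+1\le g_{j''}(x)+1$.

Apply Lemma 4.2(i) with $m=N$ to these at most $4P$ representatives. Since $(N-a)/a\ge\gamma$, (B.1) bounds the total failure probability by $P^{-3}$. Outside this event, (A.1) and (B.4) show that the leader's empirical law $\hat F$ satisfies

$$
N\,\mathrm{KL}(\hat F,Q)\ge\kappa_j-\psi_j(\mu(Q))-d-1\qquad\text{for all }j\text{ and }Q.\tag{B.5}
$$

*The challengers.* Let $m_j$ be the least integer $m>b_j$ with
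$$\sum_{u\le m}\log(1-\psi_j(Y_{j,u})/m)\ge\kappa_j'-d.$$
Lemma 4.2(i) at $m=\lfloor b_j+1+y\rfloor$ gives $\mathbb P(m_j>b_j+1+y)\le e^{-yd/c_j}$ for $y\ge0$.

Since $c_j\ge d$, the independent variables $m_j-b_j$ are stochastically dominated by $c_j(1+Z_j)/d$. By (B.3), $\sum_jm_j\le S$ with probability at least $1-P^{-3}$.

On both events, add (B.5) to the inequality (A.1) for the first $m_j$ samples of arm $j$, with $-\psi_j$ in place of $\psi$. Because $\psi_j$ is increasing, this gives $W_j(N,m_j)\ge\sigma M-2d-1$. By (B.2), $R\ge\sigma M-3d\ge\min\{M,D\}-4d$. ∎

### B.4 Proof of Part (c)

Take $\sigma=1+2\gamma$ and $r=\sigma M+4d$. Then $r\le M+6d\le2P$. Let $j'$ now be the member of the class of $j$ with the smallest $x_{j'}$, and set

$$
A_j=\sum_{u\le N}\log(1+\psi_{j'}(X_u)/a),\qquad A_j'(m)=\sum_{u\le m}\log(1-\psi_j(Y_{j,u})/b_j).
$$

Let $m_j'$ be the first $m$ with $A_j'(m)>\kappa_j'+d$. Each of the following three statements fails with probability at most $P^{-3}$.

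1. *$A_j\le\kappa_j+2d$ for all $j$.* Lemma 4.2(ii) with $y=a-n\ge\gamma a$, together with (B.1), bounds the first $\lfloor n\rfloor$ terms by $\kappa_{j'}+d$ for every representative. A remaining term is at most $\Lambda_0$, and $\kappa_{j'}\le\kappa_j+1$.

2. *$\sum_jm_j'>S$.* By Lemma 4.2(ii), the independent variables $(b_j-m_j')_+$ are stochastically dominated by $2c_jZ_j/d$. Apply (B.3).

3. *For all $j$, $h_j(r)\le S$ implies $A_j+A_j'(h_j(r))>r-d$.* The sum $A_j+A_j'(m)$ is the log-likelihood ratio of $(F_{i^\star},F_j)$ against $(G_{j'},G_j')$. Since $x_{j'}\le x_j$, Lemma 4.3 applies under the latter pair. A change of measure bounds the failure probability for one $j$ by $e^{r-d}|\mathcal B|^2e^{4-r}\le P^{-3}/K$.

Suppose all three hold and $R\ge r$. By (B.2), every $h_j(r)\le S$. Statements 1 and 3 then give $h_j(r)\ge m_j'$, so statement 2 contradicts (B.2). Thus $R<M+6d$ with probability at least $1-3P^{-3}$. ∎

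## C Whole-Run Guarantees

### C.1 Proof of Lemma 5.1

Write $\mu^\star=\mu(F_{i^\star})$, and consider $\mathrm{Block}(i^\star,n,n)$ on the reward sequences used by $\mathrm{Leader}$. By Proposition 4.4(b) with $D=16\ell$ and (B.2), we have $\sum_jh_j(12\ell)\le n$ with probability at least $1-P^{-2}$.

By Ville's inequality, the best arm satisfies $E_m^\pm(\mu^\star)<\ell$ for all $m$ with probability at least $1-2|\mathcal B|e^{-\ell}\ge1-P^{-2}$.

Work on both events. Each $E_m^+$ is nondecreasing and right-continuous, so $U_{i^\star}>\mu^\star$ throughout. Lemma 4.3 at $x=\mu^\star$ shows that, after $h_j(12\ell)$ pulls, arm $j$ has $E^+(\mu^\star)\ge11\ell-4\ge\ell$. Then $U_j\le\mu^\star$, and $j$ is never pulled again. The best arm therefore receives at least $n+1$ of the $2n+1$ pulls. ∎

### C.2 Proof of Lemma 5.2

Fix a maximizer $z^\star$ of $f$. Let $J(\varepsilon)$ be the length of the interval $\{f\ge f^\star-\varepsilon\}$. Concavity gives $J(\varepsilon/2)\ge J(\varepsilon)/2$. We prove by induction that, at the start of phase $k$,

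$$
|z^\star-z_0|\le8h,\qquad h\le J(4\cdot2^{-k}).\tag{C.1}
$$

This is clear for $k=0$. Suppose it holds for $k$.

Since $1/h$ is an integer and $z_0\in h\mathbb Z$, both neighbors of $z^\star$ in $h\mathbb Z$ are activated. By concavity, one of them, say $\tilde z$, maximizes $f$ among the activated points. By (C.1), $f(\tilde z)\ge f^\star-4\cdot2^{-k}$.

The point $\tilde z$ is never deactivated, and every survivor of level $i$ has $f\ge f(\tilde z)-4\cdot2^{-i}$. This proves both claims of the lemma in phase $k$, the claim at level $0$ being trivial.

If the survivors span at least $4h$, then $h\le J(8\cdot2^{-k})/4\le J(2\cdot2^{-k})$. Otherwise they span at most $3h$. In that case the new center is within $4h$ of $z^\star$, and $h/2\le J(2\cdot2^{-k})$. In both cases (C.1) holds for $k+1$. ∎

### C.3 Proof of Theorem 5.3

**Deterministic bounds.** The arguments $D$ of the search queries satisfy

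$$
\sum D\le17\sum_{k\le k^\star}\sum_{i\le k}4^i\ell\le31\cdot4^{k^\star}\ell\le L_s/2.
$$

Each has $D\ge\ell$, so $V\ge-L_s/2$ after the search. Since $k^\star\ge8$, this gives $D^\star\le25L_s$.

By (3.2), every block meets the conditions on $n,S$ in Proposition 4.4. An attempt contains at most $P_s/4$ blocks and uses at most $C2^sP_s$ pulls. Step 2 uses at most $C2^s\ell_s$ pulls.

**Error probability.** If $B\ne i^\star$, Proposition 4.4(a) makes $e^V$ a supermartingale. By Ville's inequality, the probability of ever recommending a wrong arm is at most $\sum_se^{-L_s}=\delta$.

To bound the cost, define $s^\star\ge0$ by $2^{s^\star}\le T^\star<2^{s^\star+1}$. We say that an attempt *passes* if it reaches step 3. By Proposition 4.4(a), a wrong leader passes with probability at most $e^{-11\ell}\le P^{-2}$.

**Attempts $s\le s^\star-3$.** Here $\Gamma(n_0,n_0)\le8\ell$. By Proposition 4.4(c) with $D=9\ell$, the correct leader also passes with probability at most $P^{-2}$. The total expected cost of these attempts is at most $CT^\star\ell_{s^\star}$.

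**Attempts $s\ge s^\star-2$.** Here $\Gamma(n_1,n_1)\ge4(L_s+\ell)$. Suppose $B=i^\star$ and step 5 is reached. By Proposition 4.4(b) with $D=4(L_s+\ell)$, that step returns $R\ge2(L_s+\ell)$ except with probability $P^{-2}$. Since $V\ge-L_s/2-\ell$ beforehand, the algorithm then stops.

If $s\ge s^\star$, then also $\Gamma(n_0,n_0)\ge16\ell$. Lemma 5.1 and Proposition 4.4(b) show that the attempt passes with $B=i^\star$ except with probability $3P^{-2}$. Hence each attempt $s\ge s^\star$, once reached, ends the run with probability at least $1-4P_s^{-2}$. This proves almost-sure termination.

For $i\ge1$, attempt $s^\star+i$ is therefore reached with probability at most $8^{1-i}/P_{s^\star}$. It costs at most $CT^\star4^iP_{s^\star}$, because $P_{s+1}\le2P_s$. All attempts after $s^\star$ thus contribute at most $CT^\star$ in expectation.

**Cost of attempts $s^\star-2\le s\le s^\star$.** Let $f(z)=2^s\Gamma(\beta_z,1-\beta_z)$. This function is continuous and concave, and its maximum satisfies

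$$
\tfrac19\le(1-2/P)\,2^s/T^\star\le f^\star\le1.\tag{C.2}
$$

Call the attempt *regular* if it does not pass, or if it passes with $B=i^\star$ and the blocks it executes satisfy the following bounds:

- every level-$i$ score is within $2^{-i}$ of $f(z)$;
- $\mathrm{Run}(z,D^\star)\ge D^\star f(z)-5\sqrt{L_s\ell}$;
- step 5 returns at least $2(L_s+\ell)$.

Apply Proposition 4.4 conditionally on the past, with $D=4^i\ell$, $D=25L_s$, and $D=4(L_s+\ell)$ respectively. A union bound shows that the attempt is irregular with probability at most $1/P_s$. Irregular attempts therefore contribute at most $CT^\star$.

Consider a regular attempt that passes. If $k^\star<8$, then $L_s\le C\ell$, and the attempt stops in step 5 after at most $CT^\star\ell$ pulls.

Suppose $k^\star\ge8$. By Lemma 5.2, a level-$i$ query with $D=4^i\ell$ has $R\le2D\le P$ and

$$
f^\star D-(R-\ell)\le14\cdot2^i\ell.
$$

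Summing over the search gives $V<L_s$ and

$$
f^\star\sum D\le V+C2^{k^\star}\ell\le V+C\sqrt{L_s\ell}.\tag{C.3}
$$

Put $\varepsilon=2^{-k^\star}\le\min\{2^{-8},16\sqrt{\ell/L_s}\}$. Lemma 5.2 and (C.2) give

$$
f(z)\ge y-\varepsilon\ge f^\star-10\varepsilon\ge1/16.
$$

Thus $\mathrm{Run}(z,D^\star)\ge L_s-V+\ell$. This quantity is at most $P$, so the cap in step 3 is harmless and the algorithm stops. Moreover,

$$
f^\star D^\star\le(y-\varepsilon)D^\star+10\varepsilon D^\star\le L_s-V+C\sqrt{L_s\ell}.
$$

Add (C.3), and use (C.2) and $P\ge L_s$. The number of pulls in step 4 is at most

$$
2^s\Big(\sum D+D^\star\Big)+17(k^\star+1)^2+1\le T^\star\big(L_s+C\sqrt{L_s\ell}\big).
$$

**Total cost.** At most one regular attempt passes, since it ends the run. Combining the contributions,

$$
\mathbb E_F[\tau_\delta]\le T^\star\big(L_{s^\star}+C\sqrt{L_{s^\star}\ell_{s^\star}}+C\ell_{s^\star}\big).
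$$

Finally, $L_{s^\star}\le L+CH$, and $\ell_{s^\star}\le CH$ by (3.2). ∎

## D Lower Bounds

Fix a $\delta$-correct strategy, and write $N_i$ for its final counts. We may assume that its expected stopping time is finite on the instances considered.

### D.1 Change of Measure

If arm $1$ is not the unique best arm of a tuple of laws $G$, then

$$
\mathbb P_G(\tau_\delta<\infty,\ \hat i=1)\le\delta.\tag{D.1}
$$

Indeed, $G$ is a total-variation limit of instances whose unique best arm is not $1$. Pass to the limit at a finite horizon, and then let the horizon grow.

Suppose arm $1$ is best in $F$ and $F_i\ll G_i$ for all $i$. Let $Z$ be the log-likelihood ratio of $F$ against $G$ at time $\tau_\delta$. Then

$$
\mathbb P_F(Z\le u)\le e^u,\qquad\mathbb P_F(Z\le u,\ \hat i=1)\le\delta e^u.\tag{D.2}
$$

Integrating gives $\mathbb E_F(L-Z)_+\le1+\int_0^L(\delta+\delta e^u)\,du\le3$. Consequently,

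$$
\mathbb E_FZ\ge L-6+\mathbb E_F|Z-L|.\tag{D.3}
$$

### D.2 Proof of Theorem 6.1

**The instance.** Let $C_2$ be a large universal constant, and choose $\delta_0$ so that $L\ge C_2$. Set

$$
k=K-1,\qquad\Lambda=\min\{\log K,L/C_2\}\ge1,\qquad\Delta=1/L,\qquad p=\Delta/(2\Lambda).
$$

Arm $1$ always returns $1-1/K$. Every other arm returns $1-e^\xi/K$, where $\xi=\Lambda$ with probability $p$ and $\xi=\Delta$ otherwise.

Put $\kappa=\mathbb E\xi$ and $\sigma=-\log\mathbb Ee^{-\xi}$. Then $\Delta\le\sigma\le\kappa\le3\Delta/2$. Applying (A.1) with $\pm\psi$, where $\psi(y)=Ky-k$, gives $I_j(k,1)\ge\kappa$. Hence

$$
T^\star\le T_0:=2k/\kappa\le2KL.
$$

**Two alternatives for each challenger.** Let $S_j(m)$ be the sum of the first $m$ values of $\xi$ for arm $j$.

In the first alternative, reweight $F_j$ by $e^{-\xi}$ and put the missing mass at $1$. Arm $j$ then ties with arm $1$. The log-likelihood ratio is

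$$
A_j=S_j(N_j).
$$

In the second alternative, reweight $F_j$ by $e^{\sigma-\xi}$, so that its mean becomes $1-e^\sigma/K$. Also reweight $F_1$ by $e^{-\sigma'}:=1-(e^\sigma-1)/k$ and put the missing mass at $0$. The two arms tie again. The log-likelihood ratio is

$$
A_j'=A_j-\sigma N_j+\sigma'N_1.
$$

Since $\sigma$ is small, $\sigma\le k\sigma'\le\sigma(1+2\sigma)$.

**An identity for the cost.** Wald's identity gives $\mathbb EA_j=\kappa\,\mathbb EN_j$. Therefore

$$
\mathbb E[N_1/k+N_j]=q\,\mathbb EA_j+q'\,\mathbb EA_j',\qquad q=\frac1\kappa-\frac{1-\sigma/\kappa}{k\sigma'},\qquad q'=\frac1{k\sigma'}.
$$

Here $q\ge2/\kappa-1/\sigma\ge1/(2\kappa)$, $q'\ge1/(2\kappa)$, and $q+q'\ge2(1-\sigma)/\kappa$.

Let $e_j=\mathbb E|A_j-L|+\mathbb E|A_j'-L|$. Sum the identity over $j$, and use (D.3) and $\sigma L\le3/2$. This gives

$$
\mathbb E\tau_\delta\ge T_0\Big(L-8+\frac1{4k}\sum_{j\ne1}e_j\Big).\tag{D.4}
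$$

**The errors $e_j$ cannot all be small.** Fix distinct challengers $i,j$. Since $\sigma(N_i-N_j)=(A_i-A_i')-(A_j-A_j')$, we have $\Delta\,\mathbb E|N_i-N_j|\le e_i+e_j$.

Let $h_j$ be the first $m$ with $S_j(m)\ge L$. All increments of $S_j$ are at least $\Delta$, so $\Delta|N_j-h_j|\le|A_j-L|+\Delta$. Hence

$$
\Delta\,\mathbb E|h_i-h_j|\le2(e_i+e_j)+2\Delta.\tag{D.5}
$$

Let $m_\pm=\lfloor(L\pm\sqrt{L\Lambda})/\kappa\rfloor$. We have $S_j(m)=m\Delta+(\Lambda-\Delta)\,\mathrm{Bin}(m,p)$ in law. For large $C_2$, also $L/(4\Lambda)\le m_\pm p\le L/\Lambda$. Thus $S_j(m_\pm)$ has standard deviation at least $c\sqrt{L\Lambda}$, and its mean is within $\sqrt{L\Lambda}+1$ of $L$.

The Berry–Esseen error for these binomial laws is $O(C_2^{-1/2})$. For large $C_2$, both $\mathbb P(h_j\le m_-)$ and $\mathbb P(h_j>m_+)$ therefore exceed a universal constant. The variables $h_i,h_j$ are independent, so

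$$
\Delta\,\mathbb E|h_i-h_j|\ge c\sqrt{L\Lambda},
$$

where $c$ does not depend on $C_2$. Combine this with (D.4) and (D.5), and enlarge $C_2$ to absorb the additive constants. We obtain

$$
\mathbb E\tau_\delta\ge T^\star\big(L+c\sqrt{L\Lambda}\big).
$$

If $\log K\le16L$, then $\sqrt{L\Lambda}\ge c(\sqrt{L\log K}+\log K)$, which proves the theorem in this case.

**The case $\log K>16L$.** Let arm $1$ always return $1$, and let the other arms always return $0$. The same $\psi$ gives $I_j(k,1)\ge\log K$, so $T^\star\le2k/\log K$.

The event $\{N_j=0,\hat i=1\}$ keeps its probability if arm $j$ is changed to return $1$. By (D.1), $\mathbb P(N_j=0)\le2\delta$. Therefore

$$
\mathbb E\tau_\delta\ge k/2\ge\tfrac14T^\star\log K\ge T^\star\big(L+\tfrac3{16}\log K\big).
$$

Since $\log K\ge\sqrt{L\log K}$, the proof is complete. ∎

### D.3 Proof of Proposition 6.2

We use the following reverse Chernoff bound [16]. If $\varepsilon,p\in(0,1/2]$ and $\varepsilon^2mp\ge3$, then
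$$\mathbb P(\mathrm{Bin}(m,p)\le(1-\varepsilon)mp)\ge e^{-9\varepsilon^2mp}.$$

Take the first instance above, for which now $\Lambda=\log K$. Set

$$
w=\sqrt L\,\Lambda/100,\qquad m=\lfloor(L+w)/\kappa\rfloor,\qquad\varepsilon=10w/L.
$$

Then $L/(4\Lambda)\le mp\le L/\Lambda$ and $\Lambda/400\le\varepsilon^2mp\le\Lambda/100$. Also $\varepsilon mp(\Lambda-\Delta)\ge2w$. The cited bound therefore gives $\mathbb P(S_j(m)\le L-w)\ge K^{-1/2}$.

Fix a challenger $i$. Under the hypotheses of the proposition, each of the following events has probability at least $0.9$:

- some $j$ has $S_j(m)\le L-w$, by independence;
- every $j$ has $A_j>L-w$, since (D.2) bounds the failure probability by $\delta+Ke^{-w}$;
- $S_i(m)\ge L+w/2$, by Chebyshev's inequality and $\operatorname{Var}S_i(m)\le L\Lambda$.

On the first two events, some $N_j$ exceeds $m$, so $N_i\ge m$. On all three, $A_i\ge L+w/2$. Thus $e_i\ge w/3$ for every $i$, and (D.4) gives the claim. ∎

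### D.4 Proof of Corollary 6.3

Theorems 5.3 and 6.1 give part (i), the sufficiency in part (ii), and the necessity of $\log K=o(L)$.

It remains to exclude a subsequence on which $\log K=o(L)$ and $\log\log\bar T\ge\varepsilon L$ for a fixed $\varepsilon>0$, while some strategies satisfy $\mathbb E_F\tau_\delta\le(1+o(1))T^\star(F)L$ uniformly over $T^\star(F)\le\bar T$.

Let $t_i=KL^{4i}$ for $1\le i\le r$, where $r=\lfloor\log(\bar T/(2K))/(4\log L)\rfloor$. Eventually $\log r\ge\varepsilon L/2$.

In the instance $F^i$, arms $1$ and $2$ are Bernoulli with means $1/2+\Delta_i$ and $1/2-\Delta_i$, and the other arms return $0$. Choose $\Delta_i$ so that arms $1$ and $2$ each have divergence $1/t_i$ from $\mathrm{Ber}(1/2)$.

Applying (A.1) with $\pm\psi$, where $\psi(y)=t_i\Delta_i(2y-1)$, gives $I_2(t_i/2,t_i/2)\ge1$. Pinsker's inequality gives $I_j(t_i/2,4)\ge1$ for $j>2$. Hence $T^\star(F^i)\le t_i+4K=(1+o(1))t_i\le\bar T$.

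Let $F^0$ be the same tuple with $\Delta_i$ replaced by $0$. The events

$$
\mathcal E_i=\{t_i/L^2<\tau_\delta\le t_iL^2,\ \hat i=1\}
$$

are disjoint. By (D.1), some $i$ has $\mathbb P_{F^0}(\mathcal E_i)\le\delta/r$.

Under $F^i$, Markov's inequality gives $\mathbb P(\tau_\delta>t_iL^2)=O(1/L)$. Pinsker's inequality and (D.1) give $\mathbb P(\tau_\delta\le t_i/L^2,\ \hat i=1)\le\delta+1/L$. Therefore $\mathbb P_{F^i}(\mathcal E_i)\to1$. The chain rule and data processing now yield

$$
\frac{\mathbb E_{F^i}\tau_\delta}{t_i}\ge\mathbb P_{F^i}(\mathcal E_i)\log\frac r\delta-\log2\ge(1-o(1))(1+\varepsilon/2)L.
$$

This contradicts the assumed upper bound. ∎
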